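# Counting the Solutions of Generalized Nonlinear Implicit Quasi-variational Inclusions: an Exponential–Factorial Threshold in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we count the solutions of a parametric generalized nonlinear implicit quasi-variational inclusion whose set-valued data take at most $n$ values at each point and whose resolvent formulation is contractive with constant $\theta<1$. In an infinite-dimensional $L_p$ $(2\le p<\infty)$ space, the logarithm of the largest possible number of solutions has order $n$ if $\theta<2^{1/p-1}$ and order $n\log n$ if $\theta\ge 2^{1/p-1}$. In a general Banach space the transition occurs at the reciprocal of the finite Kottman constant, the critical value itself being left undecided. For one set-valued datum in $L_p$, that is, for fixed points of set-valued contractions, we show that the largest number is $n!$ up to an exponential factor at and slightly above the threshold, and we find the asymptotic size of the coefficient of $n\log n$ as $\theta\to1$.

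2020 Mathematics Subject Classification: 47J22, 47H04, 47H10, 46B20.

Key words and phrases: variational inclusion, set-valued contraction, number of solutions, Kottman constant.

## 1. Introduction

Resolvent methods for variational inclusions were developed by Hassouni and Moudafi [6]. The dependence of solutions on a parameter was studied by Dafermos [3] for single-valued variational inequalities, and by Ding and Luo [4] and Park and Jeong [13] for problems with set-valued data in Hilbert spaces. In 2006, Jeong [7] considered a parametric generalized nonlinear implicit quasi-variational inclusion in $L_p$ $(p\ge2)$. He identified its solution set with the fixed point set of a set-valued contraction and applied the theorems of Nadler [12] and Lim [10].

These works do not say how many solutions there are. With single-valued data there is exactly one. It is natural to ask what replaces uniqueness when the data have at most $n$ values, and whether the answer depends on $p$.

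Schirmer [15] and Alicu and Mark [1] studied which properties pass from the values of a contractive mapping to its fixed point set. Saint Raymond [14] showed that compactness does. For compact continuous mappings of an absolute retract with exactly $n$ values, Stouti and Maaden [16] obtained at least $n$ fixed points. The cost of finding one fixed point of a set-valued contraction is studied in [17]. We know of no published determination of how the number of fixed points grows when the values are allowed to merge and split.

In this paper, we determine this growth. Let $\nu^*(n,\theta)$ be the largest number of solutions of an inclusion that is $\theta$-contractive (Definition 2.1) and whose three set-valued data have at most $n$ values each. Let $\nu(n,\theta)$ be the corresponding number for one set-valued datum. In an infinite-dimensional $L_p$ $(2\le p<\infty)$ space, for fixed $\theta$ and $n\to\infty$, we prove that

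$$\log\nu(n,\theta)\asymp\log\nu^*(n,\theta)\asymp\begin{cases}n,&0<\theta<2^{1/p-1},\\ n\log n,&2^{1/p-1}\le\theta<1.\end{cases}$$

In any Banach space $E$, the first alternative holds if $\theta K(E)<1$ and the second if $\theta K(E)>1$, where $K(E)$ is the finite Kottman constant. Two further results describe the factorial range in $L_p$. On an interval beginning at the threshold, $\nu(n,\theta)=n!\,e^{O(n)}$. As $\theta\to1$, the upper and lower limits in $n$ of $\log\nu(n,\theta)/(n\log n)$ are both

$$\frac1{1-\theta}\Big(\log\frac1{1-\theta}+O(1)\Big).$$

## 2. Preliminaries

Throughout, $E\ne\{0\}$ is a real Banach space, $0<\theta<1$, and $n$ is a positive integer. The symbol $L_p$ stands for any infinite-dimensional real space $L_p(\mu)$ with $2\le p<\infty$, including $l_p$. For every $d$, such a space contains an isometric copy of $l_p^d$ that is the range of a linear projection of norm one.

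We write $|Y|$ for the cardinality of $Y$ and $U(o,r)$ for a closed ball. For a metric space $Z$, let $\mathcal F_n(Z)$ be the family of nonempty subsets with at most $n$ points, with the Hausdorff metric $H$. A $\theta$-Lipschitz mapping $T:E\to\mathcal F_n(E)$ is called a $\theta$-contraction, and $x$ is a fixed point if $x\in T(x)$. By subdividing segments, a mapping on $E$ that is $t$-Lipschitz near every point is $t$-Lipschitz.

Let $\Omega\subset E$ be a nonempty open set of parameters and let $\rho>0$. Let $A,G,m:E\times\Omega\to E$, $N:E\times E\times\Omega\to E$ and $B,C,D:E\times\Omega\to\mathcal F_n(E)$. For each $(z,\lambda)$ let $M(\cdot,z,\lambda)$ be $m$-accretive, so that $R_{z,\lambda}=(I+\rho M(\cdot,z,\lambda))^{-1}$ is single-valued and nonexpansive on $E$. A *solution* at $\lambda$ is a quadruple $(x,v,w,z)$ with $v\in B(x,\lambda)$, $w\in C(x,\lambda)$, $z\in D(x,\lambda)$ and

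$$0\in M(G(x,\lambda)-m(w,\lambda),z,\lambda)+N(A(x,\lambda),v,\lambda).\tag{2.1}$$

The set of first components of solutions is $S(\lambda)$. Omitting a fixed $\lambda$ from the notation, put

$$\Phi(x,v,w,z)=x-G(x)+m(w)+R_z\big(G(x)-m(w)-\rho N(A(x),v)\big).$$

**Special Cases**

I. If $E$ is a Hilbert space, $m=0$, and $M(\cdot,z,\lambda)$ is the subdifferential of a proper convex lower semicontinuous function, then (2.1) is a mixed quasi-variational inequality; compare [4], [13].

II. Take $M=0$, $m=0$, $A=G=I$, $N(u,v)=u-v$, $\rho=1$, $B=T$ and $C=D=\{0\}$. Then $\Phi(x,v,w,z)=v$, and (2.1) is the fixed point problem $x\in T(x)$.

**Definition 2.1.** Problem (2.1) is *$\theta$-contractive* at $\lambda$ if $B,C,D$ are Lipschitz in $x$ with positive constants $\lambda_B,\lambda_C,\lambda_D$ such that, for all arguments,

$$\|\Phi(x,v,w,z)-\Phi(x',v',w',z')\|\le\theta\max\Big\{\|x-x'\|,\frac{\|v-v'\|}{\lambda_B},\frac{\|w-w'\|}{\lambda_C},\frac{\|z-z'\|}{\lambda_D}\Big\}.\tag{2.2}$$

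We denote by $\nu^*(n,\theta)$ the supremum of the numbers of solutions of such problems in $E$. We denote by $\nu(n,\theta)$ the supremum of the numbers of fixed points of $\theta$-contractions $E\to\mathcal F_n(E)$.

**Remark 2.1.** In [7] the mappings $A$ and $G$ are also set-valued, but under the hypotheses made there this produces no further sets $S(\lambda)$; compare Liu and Li [11]. Indeed, let $s_1,s_2\in G(x)$ and $h=s_1-s_2$. Choose $s(t)\in G(x+th)$ with $s(t)\to s_2$ as $t\downarrow0$. Accretivity gives $\langle s(t)-s_1,j(h)\rangle\ge0$, where $j$ is the duality mapping, and so $h=0$. Likewise $N(u,v)$ does not depend on $u\in A(x)$, so $A$ may be replaced by any selection.

In the notation of [7], the estimates (3.4)–(3.10) of that paper then bound the left side of (2.2) by

$$\kappa\|x-x'\|+\rho\xi\|v-v'\|+2\eta\|w-w'\|+\mu\|z-z'\|,$$

where $\kappa=2\sqrt{1-2\delta+(p-1)\lambda_G^2}+\sqrt{1-2\rho\alpha+(p-1)\rho^2\beta^2\lambda_A^2}$. Thus (2.2) holds with the constant $\theta$ of [7, Theorem 3.2]. Definition 2.1 is less restrictive than the numerical conditions of that theorem, and our lower bounds refer to this larger class.

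**Definition 2.2.** An *$(l,n,\theta)$-system* consists of a product $Z=Z_1\times\cdots\times Z_l$ of metric spaces with metric $d=\max_i d_i$, a $\theta$-Lipschitz mapping $X:Z\to E$, and $1$-Lipschitz mappings $T_i:E\to\mathcal F_n(Z_i)$. We put $T(x)=\prod_iT_i(x)$ and call

$$\Sigma=\{\zeta\in Z:\zeta\in T(X\zeta)\}$$

the solution set. Choosing nearest points in each coordinate shows that

$$\text{for }x\in E\text{ and }\zeta'\in\Sigma\text{ there is }c\in T(x)\text{ with }d(c,\zeta')\le\|x-X\zeta'\|.\tag{2.3}$$

**Definition 2.3** ([2], [8]). Let $P(s)$ be the supremum of the cardinalities of subsets of the unit ball of $E$ whose points are pairwise more than $s$ apart. The *finite Kottman constant* is

$$K(E)=\inf\{s>0:P(s)<\infty\}.$$

Always $K(E)\le2$, and $K(E)=0$ in finite dimensions. An infinite-dimensional space contains almost isometric copies of every $l_2^d$ by Dvoretzky's theorem [5], so it has $K(E)\ge\sqrt2$.

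The next lemma is classical (see Wells and Williams [18]). We include a proof because the strict inequality decides the critical case.

**Lemma 2.1.** *We have $K(L_p)=2^{1-1/p}$. For every $n$, there are $n$ unit vectors in $L_p$ that are pairwise more than $2^{1-1/p}$ apart.*

*Proof.* Put $\phi(t)=|t|^{p/2}\operatorname{sgn}t$. Then $|t-t'|^p\le2^{p-2}(\phi(t)-\phi(t'))^2$, by superadditivity of $t^{p/2}$ for equal signs and by convexity for opposite signs. Also $\sum_{i,j=1}^d(t_i-t_j)^2\le2d\sum_it_i^2$. Integration gives

$$\sum_{i,j=1}^d\|x_i-x_j\|^p\le2^{p-1}d\sum_{i=1}^d\|x_i\|^p.$$

Hence $d$ points of the unit ball that are pairwise more than $s$ apart satisfy $s^p(d-1)\le2^{p-1}d$. This bounds $d$ when $s>2^{1-1/p}$.

Conversely, take a Hadamard matrix of order $d\ge\max\{n,2\}$ with constant first column, and delete that column. Any two rows differ in $d/2$ places. After normalization in $l_p^{d-1}$, the $p$th power of their distance is $2^{p-1}d/(d-1)$. □

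The proof of the next lemma adapts the weighting idea behind Kraft's inequality [9].

**Lemma 2.2.** *Let $\Sigma_0$ be a finite set and let $\mathcal Y_j$, $j\in\mathbb Z$, be families of its subsets. Assume that $\Sigma_0$ belongs to some $\mathcal Y_j$ and that, for all large $j$, the members of $\mathcal Y_j$ have at most one point. Let $\Lambda\ge1$, and let $a_j,b_j:\Sigma_0\to\{0,1,2,\dots\}$ satisfy*

$$\sum_ja_j\le\bar a,\qquad b_{j+1}\le b_j\le\bar b.$$

*Suppose that for every $j$ and every $Y\in\mathcal Y_j\setminus\mathcal Y_{j+1}$ there are $Y'\subset Y$ and $j'>j$ such that*

(i) *$a_j\ge1$ on $Y$;*

(ii) *for each $h\ge1$, the set $Y_h=\{y\in Y\setminus Y':a_j(y)=h\}$ is covered by at most $\Lambda^h$ members of $\mathcal Y_{j+1}$;*

(iii) *$Y'$ is covered by at most $n$ members of $\mathcal Y_{j'}$, and $b_{j'}\le b_j-1$ on $Y'$.*

*Then $|\Sigma_0|\le(3\Lambda)^{\bar a}n^{\bar b}$.*

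*Proof.* Put

$$w_j(y)=(3\Lambda)^{-\sum_{i\ge j}a_i(y)}\,n^{-b_j(y)},$$

so that $w_j\le w_{j+1}\le1$. We show by downward induction on $j$ that $\sum_{y\in Y}w_j(y)\le1$ for all $Y\in\mathcal Y_j$.

This is clear for large $j$, and the inductive step is immediate if $Y\in\mathcal Y_{j+1}$. Otherwise $w_j\le w_{j'}/(3n)$ on $Y'$ and $w_j\le(3\Lambda)^{-h}w_{j+1}$ on $Y_h$. The sum is therefore at most $\frac13+\sum_{h\ge1}3^{-h}<1$. Finally take $Y=\Sigma_0$ and use $w_j\ge(3\Lambda)^{-\bar a}n^{-\bar b}$. □

For $\gamma>0$, let $\chi(u)$ be $1$ on $[0,1]$, $1-\gamma\log u$ on $[1,e^{1/\gamma}]$, and $0$ for larger $u$.

**Lemma 2.3.** *Let $R>0$, and let $V:E\to\mathcal F_n(E)$ be $t$-Lipschitz with $\|v\|\le\max\{R,\|x\|\}$ for $v\in V(x)$. Then $\chi(\|x\|/R)V(x)$ and $(1-\chi(\|x\|/R))V(x)$ are $(t+\gamma)$-Lipschitz in $x$.*

*Proof.* Let $g(x)$ be either scalar factor, and let $\|x\|\le\|y\|$. The bound on $\chi'$ gives $|g(x)-g(y)|\le\gamma\|x-y\|/\max\{R,\|x\|\}$. Every point of $V(x)$ or $V(y)$ occurs in a pair $v\in V(x)$, $v'\in V(y)$ with $\|v-v'\|\le t\|x-y\|$. For such a pair,

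$$\|g(x)v-g(y)v'\|\le|g(x)-g(y)|\,\|v\|+\|v-v'\|\le(\gamma+t)\|x-y\|.\qquad\square$$

## 3. Cardinality analysis of solution set

We begin by reducing both counting problems to systems.

**Theorem 3.1.** (1) *The solutions of a $\theta$-contractive problem (2.1) are in bijection with the solutions of a $(3,n,\theta)$-system.*

(2) *The fixed points of a $\theta$-contraction $E\to\mathcal F_n(E)$ are the solutions of a $(1,n,\theta)$-system.*

(3) *Among $\theta$-contractive problems with $C$ and $D$ single-valued, the supremum of the numbers of solutions is $\nu(n,\theta)$. In particular, $\nu(n,\theta)\le\nu^*(n,\theta)$.*

*Proof.* (1). By the definition of the resolvent, (2.1) is equivalent to $x=\Phi(x,v,w,z)$. Let $Z=E^3$, with the three norms divided by $\lambda_B,\lambda_C,\lambda_D$, and let $(T_1,T_2,T_3)=(B,C,D)$. By (2.2), $\Phi(\cdot,\zeta)$ has a unique fixed point $X\zeta$, and

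$$\|X\zeta-X\zeta'\|\le\theta\max\{\|X\zeta-X\zeta'\|,d(\zeta,\zeta')\}.$$

Hence $X$ is $\theta$-Lipschitz. The solutions of (2.1) are exactly the points $(X\zeta,\zeta)$ with $\zeta\in\Sigma$.

(2). Take $Z=E$ with the norm divided by $\theta$, and let $X$ be the identity.

(3). Special Case II, with $\lambda_B=\theta$, realizes every $\theta$-contraction. Conversely, let $C,D$ be single-valued. As in (1), the mapping $x\mapsto\Phi(x,v,C(x),D(x))$ has a unique fixed point $x(v)$, and $v\mapsto x(v)$ is $(\theta/\lambda_B)$-Lipschitz. The solutions correspond bijectively to the fixed points of the $\theta$-contraction $v\mapsto B(x(v))$. □

**Theorem 3.2.** *Let $k$ be a positive integer with $4\theta^k<(1-\theta)/(1+\theta)$. In every Banach space,*

$$\nu(n,\theta)\le n^{k(n-1)},\qquad\nu^*(n,\theta)\le n^{9k(n-1)}.$$

*Proof.* We show that an $(l,n,\theta)$-system has at most $n^{kl^2(n-1)}$ solutions. By (2.3), for any $o\in Z$ the set $\Sigma\cap U(o,r)$ is covered by the balls $U(c,\theta r)$, $c\in T(Xo)$. Iterating, a subset of $\Sigma$ of diameter $\Delta$ is a union of at most $n^{lk}$ sets of diameter at most $2\theta^k\Delta$.

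Start with a finite nonempty $Y_0\subset\Sigma$ and repeatedly retain a largest piece, stopping at the first singleton. This gives $Y_0\supset\cdots\supset Y_L=\{\zeta\}$ with $|Y_0|\le n^{lkL}$. For $j<L$ choose $\zeta^j\in Y_j$ with

$$\delta_j:=d(\zeta,\zeta^j)\ge\tfrac12\operatorname{diam}Y_j>0.$$

Then $\delta_{j+1}\le4\theta^k\delta_j$ for $j<L-1$. By (2.3) there are $c^j\in T(X\zeta)$ with

$$(1-\theta)\delta_j\le d(c^j,\zeta)\le(1+\theta)\delta_j.$$

By the choice of $k$, these $L$ distances are positive and distinct. Since $d$ is a maximum metric and $\zeta\in T(X\zeta)$, the function $d(\cdot,\zeta)$ takes at most $l(n-1)$ positive values on $T(X\zeta)$. Thus $L\le l(n-1)$. □

For fixed $\theta$, let $\nu_0(n)$ be the largest number of fixed points of a mapping $E\to\mathcal F_n(E)$ with Lipschitz constant strictly less than $\theta$. It is finite and nondecreasing in $n$, with $\nu_0(1)=1$ and $\nu_0(n)\le\nu(n,\theta)$. Our lower bounds come from inserting a small copy of one contraction at the fixed points of another.

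**Lemma 3.1.** *Let $n\ge2$. Suppose that $T:E\to\mathcal F_n(E)$ has Lipschitz constant less than $\theta$ and has distinct fixed points $y_1,\dots,y_h$ with $|T(y_i)|\le2$. Then $\nu_0(n)\ge h\,\nu_0(n-1)$.*

*Proof.* Let $T_0$ attain $\nu_0(n-1)$. Choose $t,\gamma>0$ such that $T$ and $T_0$ are $t$-Lipschitz and $t+\gamma<\theta$.

Take $R>0$ so small that the balls $U(y_i,2Re^{1/\gamma})$ are disjoint. On the $i$th ball put

$$\varphi(x)=y_i+\big(1-\chi(\|x-y_i\|/R)\big)(x-y_i),$$

and elsewhere put $\varphi(x)=x$. By Lemma 2.3, $\varphi$ is $(1+\gamma)$-Lipschitz near every point. Hence $T\circ\varphi$ is $(t+\gamma)$-Lipschitz. It equals $T(y_i)$ on $U(y_i,R)$.

For large $R'$, the fixed points of $T_0$ lie in $U(0,R')$ and $T_0(0)\subset U(0,(1-t)R')$. Then $\|v\|\le\max\{R',\|x\|\}$ for $v\in T_0(x)$. So $V(x)=\chi(\|x\|/R')T_0(x)$ is $(t+\gamma)$-Lipschitz, retains the fixed points of $T_0$, and equals $\{0\}$ outside a ball. Replacing $V(x)$ by $\delta V(x/\delta)$ with $\delta$ small, we may assume that $V=\{0\}$ outside $U(0,R/2)$. Its fixed points then lie in this ball. Define

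$$T'(x)=\begin{cases}(T(y_i)\setminus\{y_i\})\cup(y_i+V(x-y_i)),&x\in U(y_i,R),\\ T(\varphi(x)),&x\notin\bigcup_iU(y_i,R/2).\end{cases}$$

The two formulas agree on their overlap, so $T'$ is $(t+\gamma)$-Lipschitz. It has at most $n$ values at each point and at least $h\,\nu_0(n-1)$ fixed points. □

**Theorem 3.3.** (1) *If $\theta K(E)<1$, there is $\Gamma=\Gamma(E,\theta)$ such that, for all $n$,*

$$2^{n-1}\le\nu(n,\theta)\le\nu^*(n,\theta)\le\Gamma^{n-1}.$$

(2) *If $\theta K(E)>1$, then $\nu(n,\theta)\ge n!$ for all $n$.*

(3) *If $E=L_p$, the conclusion of (1) holds for $\theta<2^{1/p-1}$ and that of (2) holds for $\theta\ge2^{1/p-1}$.*

*Proof.* (1). For the lower bound, apply Lemma 3.1 to a constant mapping with two values.

For the upper bound, choose $s>K(E)$ and $\beta$ with $s\theta<\beta<1$. Put

$$P=P(s),\qquad\delta=\min\{\beta-s\theta,(1-\theta)\beta\},\qquad r_j=\beta^j.$$

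Let $\Sigma_0$ be a finite set of solutions of an $(l,n,\theta)$-system. Let $\mathcal Y_j$ consist of the subsets of $\Sigma_0$ that lie in a ball of $Z$ of radius $r_j$. For $\zeta\in\Sigma_0$, let $a_j(\zeta)$ be the number of pairs $(i,u)$ with

$$u\in T_i(X\zeta),\qquad\delta r_j\le d_i(u,\zeta_i)\le4r_j.\tag{3.1}$$

At most $l(n-1)$ pairs have $u\ne\zeta_i$, and each is counted for at most $L=1+\log(4/\delta)/\log(1/\beta)$ indices $j$. Hence $\sum_ja_j\le Ll(n-1)$. We apply Lemma 2.2 with $b_j=0$ and $Y'=\emptyset$.

Let $Y\in\mathcal Y_j\setminus\mathcal Y_{j+1}$, and write $r=r_j$ and $Y\subset U(o,r)$. For each $\zeta\in Y$ there is $\zeta'\in Y$ with $\beta r<d(\zeta,\zeta')\le2r$. By (2.3), some $c\in T(X\zeta)$ has $d(c,\zeta')\le\theta d(\zeta,\zeta')$. Thus

$$(1-\theta)\beta r<d(c,\zeta)\le4r.$$

A coordinate attaining this distance satisfies (3.1). This proves condition (i).

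Now fix $h\ge1$. Choose a maximal subset of $Y_h$ whose images under $X$ are pairwise more than $s\theta r$ apart. It has at most $P$ points, because $X(Y)\subset U(Xo,\theta r)$. For each $\zeta'\in Y_h$ there are a point $\zeta$ of this subset and $c\in T(X\zeta)$ with

$$d(c,\zeta')\le\|X\zeta-X\zeta'\|\le s\theta r,\qquad d(c,\zeta)\le(1+\theta)d(\zeta,\zeta')\le4r.$$

Replace $c_i$ by $\zeta_i$ whenever $d_i(c_i,\zeta_i)<\delta r$, and call the result $c'$. Then

$$d(c',\zeta')\le(s\theta+\delta)r\le\beta r.$$

For fixed $\zeta$, the point $c'$ is determined by a subset of the $h$ pairs (3.1). Hence $Y_h$ is covered by at most $P2^h\le(2P)^h$ balls of radius $\beta r$. This is condition (ii), and Lemma 2.2 gives $|\Sigma_0|\le(6P)^{Ll(n-1)}$. Take $l=3$.

(2). For every $n\ge2$, the unit ball contains points $e_1,\dots,e_n$ whose least mutual distance $s$ exceeds $1/\theta$. Define

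$$T(x)=\big\{\max\{0,1-\|x-e_i\|/s\}\,e_i:1\le i\le n\big\}.$$

This mapping is $(1/s)$-Lipschitz, and $T(e_i)=\{e_i,0\}$. Lemma 3.1 gives $\nu_0(n)\ge n\,\nu_0(n-1)$, so $\nu_0(n)\ge n!$.

(3). Use Lemma 2.1. Its second assertion supplies the points needed in (2) even when $\theta=2^{1/p-1}$. □

Theorems 3.2 and 3.3 give the two orders of growth stated in the introduction. We next show that, in a uniformly convex space, the lower bound $n!$ is correct up to an exponential factor just above the threshold.

**Theorem 3.4.** *Let $E$ be infinite-dimensional and uniformly convex. There are $\theta_1\in(1/K(E),1)$ and $\Gamma$, depending only on $E$, such that*

$$n!\le\nu(n,\theta)\le\Gamma^{n-1}n!$$

*for all $n$ and all $\theta\in(1/K(E),\theta_1]$. If $E=L_p$, this also holds at $\theta=2^{1/p-1}$.*

*Proof.* Only the upper bound remains to be proved. By uniform convexity, there is $\gamma\in(0,1/20)$ such that

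$$\|x\|,\|y\|\le1+\gamma,\quad\|x-y\|\ge\tfrac1{20}\quad\Longrightarrow\quad\big\|\tfrac12(x+y)\big\|\le1-\gamma.\tag{3.2}$$

Since $K(E)\ge\sqrt2$, we can choose $\theta_1\in(1/K(E),3/4]$ and $s>K(E)$ with $s\theta_1\le1+\gamma$. Put $P=P(s)$, $\beta=1-\gamma/2$ and $r_j=\beta^j$.

Let $\theta\le\theta_1$, let $T:E\to\mathcal F_n(E)$ be a $\theta$-contraction, and let $\Sigma_0$ be a finite set of its fixed points. Let $\mathcal Y_j$ consist of the subsets of $\Sigma_0$ lying in a ball of $E$ of radius $r_j$. Put

$$a_j(y)=|\{c\in T(y):\gamma r_j\le\|c-y\|\le4r_j\}|,$$

$$b_j(y)=|\{c\in T(y):0<\|c-y\|\le1.1\,r_j\}|.$$

Then $b_{j+1}\le b_j\le n-1$ and $\sum_ja_j\le L(n-1)$, where $L=1+\log(4/\gamma)/\log(1/\beta)$.

Let $Y\in\mathcal Y_j\setminus\mathcal Y_{j+1}$, with $r=r_j$ and $Y\subset U(o,r)$. Since $\gamma\le(1-\theta)\beta$, condition (i) of Lemma 2.2 follows as in Theorem 3.3. Set

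$$Y'=\{y\in Y:0.9\,r\le\|c-y\|\le1.1\,r\text{ for some }c\in T(y)\}.$$

Let $j'$ be the largest integer with $r_{j'}\ge3r/4$. Then $j'>j$ and $1.1\,r_{j'}<0.825\,r/\beta<0.9\,r$. Hence $b_{j'}\le b_j-1$ on $Y'$. The balls $U(c,\theta r)$, $c\in T(o)$, cover $Y'$, and $\theta r\le r_{j'}$. This proves (iii).

To prove (ii), fix $h\ge1$ and let $W=Y_h\setminus U(o,\beta r)$. There is a set of at most $P$ points of $W$ such that every $y\in W$ is within $sr$ of one of them, say $x$. Choose $c\in T(x)$ with

$$\|y-c\|\le\theta\|y-x\|\le(1+\gamma)r.$$

Then $\|c-x\|\le4r$. We have $0.95\,r<\|x-o\|\le r$, whereas $\|c-x\|\notin[0.9\,r,1.1\,r]$ because $x\notin Y'$. Therefore $\|c-o\|\ge r/20$. Applying (3.2) to $(y-o)/r$ and $(y-c)/r$, we obtain

$$\big\|y-\tfrac12(o+c)\big\|\le(1-\gamma)r.$$

If $\|c-x\|<\gamma r$, replace $c$ by $x$; the left side then remains at most $\beta r$. After this replacement there are at most $h+1$ possible points $c$ for each $x$. Including $U(o,\beta r)$, we have covered $Y_h$ by at most $1+P(h+1)\le(3P)^h$ balls of radius $\beta r$.

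Lemma 2.2 now gives $|\Sigma_0|\le(9P)^{L(n-1)}n^{n-1}$. Since $n^{n-1}\le e^{n-1}n!$, the proof is complete. □

For larger $\theta$, higher powers of $n!$ occur. In fact the exponent in the first bound of Theorem 3.2 is asymptotically sharp in every $L_p$.

**Theorem 3.5.** *Let $E=L_p$.*

(1) *Let $k\ge2$ be an integer and suppose that*

$$\theta^p>\tfrac12,\qquad(2\theta^p-1)^{-1/p}-1<\theta^{k-1}.\tag{3.3}$$

*Then there is $\Gamma=\Gamma(p,\theta,k)$ such that $\nu(n,\theta)\ge\Gamma^{-n}(n!)^k$ for all $n$.*

(2) *If $\varepsilon=1-\theta$ is sufficiently small, depending on $p$, then*

$$\frac{\log(1/\varepsilon)-1}{\varepsilon}\le\liminf_{n\to\infty}\frac{\log\nu(n,\theta)}{n\log n}\le\limsup_{n\to\infty}\frac{\log\nu(n,\theta)}{n\log n}\le\frac{\log(1/\varepsilon)+3}{\varepsilon}.$$

*Proof.* (1). For each $h\ge2$ we construct a contraction with $O(h)$ values everywhere and with $h^k$ fixed points at which it has only two values.

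Choose $t<\theta$ that also satisfies (3.3). Put $q=t^p$ and $\alpha=1-(2q-1)^{1/p}$. Then $0<\alpha<1$ and

$$(1-\alpha)^p=2q-1,\qquad\alpha^p\le(2q-1)q^{k-1}.\tag{3.4}$$

Let $W$ be the set of words of lengths $1,\dots,k$ in an alphabet of $h$ letters. Words of length $k$ are called leaves. We write $|\omega|$ for the length of $\omega$ and $\sigma|j$ for the prefix of $\sigma$ of length $j$. Put

$$\pi_j=(1-q)q^{j-1}\quad(j<k),\qquad\pi_k=q^{k-1},$$

so that $\sum_{i\ge j}\pi_i=q^{j-1}$. Give $E_0=\mathbb R^W$ the norm defined by $\|x\|^p=\sum_\omega\pi_{|\omega|}|x_\omega|^p$. We regard $E_0$ as a subspace of $E$ with a projection $\Pi:E\to E_0$ of norm one. For a leaf $\sigma$, let $y^\sigma$ be the indicator of $\{\sigma|1,\dots,\sigma|k\}$. It is a unit vector.

Fix a leaf $\sigma$. Let $W_j$ be the set of words that first differ from $\sigma$ in the $j$th letter. These sets partition the words that are not prefixes of $\sigma$. With the convention $x_{\sigma|0}=1$, put

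$$g_j(x)=\min\{x_{\sigma|(j-1)},\,1-t^{1-j}\|x1_{W_j}\|\},\qquad e(x)=\max\Big\{0,\,1-\alpha\max_{\tau\ne\sigma}|x_\tau|\Big\},$$

where $1\le j\le k$ and $\tau$ runs over leaves. Define $f^\sigma:E_0\to E_0$ by

$$f^\sigma(x)_\omega=\begin{cases}\min\{g_j(x),e(x)\},&\omega=\sigma|j,\ j<k,\\ qx_\sigma+(1-q)g_k(x),&\omega=\sigma,\\ (1-\alpha)x_\omega,&|\omega|<k,\ \omega\text{ not a prefix of }\sigma,\\ 0,&|\omega|=k,\ \omega\ne\sigma.\end{cases}$$

*Step 1: $f^\sigma$ is $t$-Lipschitz.* Let $u=x-x'$, and let $\Delta$ denote the difference between values at $x$ and $x'$. Write $u=u^1+u^2+u^3$, where the three parts are supported on the prefixes of $\sigma$ (including $\sigma$), on the other words of length less than $k$, and on the other leaves. With $u_{\sigma|0}=0$, the definitions and (3.4) give

$$|\Delta g_j|^p\le|u_{\sigma|(j-1)}|^p+q^{1-j}\|u1_{W_j}\|^p,\qquad|\Delta e|^p\le\alpha^pq^{1-k}\|u^3\|^p\le(2q-1)\|u^3\|^p.$$

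Using convexity of $|\cdot|^p$ in the coordinate $\sigma$ and $\sum_{j<k}\pi_j\le1$, we get

$$\begin{aligned}\|\Delta f^\sigma\|^p&\le\sum_{j=1}^k(1-q)q^{j-1}|\Delta g_j|^p+|\Delta e|^p+q\pi_k|u_\sigma|^p+(2q-1)\|u^2\|^p\\&\le q\|u^1\|^p+\big[(1-q)+(2q-1)\big]\big(\|u^2\|^p+\|u^3\|^p\big)\\&=q\|u\|^p.\end{aligned}$$

*Step 2: the values at the points $y^\tau$.* At $y^\sigma$, all $g_j$ and $e$ equal $1$, so $f^\sigma(y^\sigma)=y^\sigma$. Suppose that the leaf $\tau$ first differs from $\sigma$ in the $i$th letter. Then $\|y^\tau1_{W_i}\|=t^{i-1}$, and $y^\tau$ vanishes on the other $W_j$. Hence $g_j(y^\tau)$ is $1$ for $j<i$ and $0$ for $j\ge i$, while $e(y^\tau)=1-\alpha$. It follows that

$$f^\sigma(y^\tau)=(1-\alpha)1_{\{\tau|1,\dots,\tau|(k-1)\}},$$

which is the same for all $\sigma\ne\tau$.

*Step 3: if $x$ has at most $Q$ nonzero coordinates, there are at most $h(1+kQ)$ distinct points $f^\sigma(x)$.* Let $V$ consist of the empty word and all prefixes of words in the support of $x$. Then $|V|\le1+kQ$. Assign to each leaf $\sigma$ its shortest prefix outside $V$, or $\sigma$ itself if there is none. The assigned word extends a word of $V$ by one letter, so there are at most $h|V|$ possibilities.

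It suffices to show that the assigned word $\sigma|i$ determines $f^\sigma(x)$. This is clear if $i=k$. If $i<k$, then $x$ vanishes on all words beginning with $\sigma|i$. Thus $g_j(x)=0$ for $j>i$, and $f^\sigma(x)$ vanishes on all proper extensions of $\sigma|i$. The maximum in $e(x)$ may be taken over all leaves, and $g_1(x),\dots,g_i(x)$ depend on $\sigma$ only through $\sigma|i$. So the remaining coordinates are determined as well.

*Step 4: reduction to vectors with few nonzero coordinates.* Choose $\gamma\in(0,1)$ with $t(1+\gamma)/(1-\gamma)<\theta$, and define $\psi:E_0\to E_0$ by

$$\psi(x)_\omega=\frac{\chi(\|x\|)}{1-\gamma}\max\{0,x_\omega-\gamma\}.$$

By Lemma 2.3, $\psi$ is $(1+\gamma)/(1-\gamma)$-Lipschitz. It fixes every $y^\tau$. If $\psi(x)_\omega\ne0$, then $\|x\|<e^{1/\gamma}$ and $x_\omega>\gamma$. Hence $\psi(x)$ has at most

$$Q=\frac{e^{p/\gamma}}{\gamma^p\min_j\pi_j}$$

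nonzero coordinates. This number does not depend on $h$.

Put $Q_0=1+kQ$ and

$$T(x)=\{f^\sigma(\psi(\Pi x)):\sigma\text{ a leaf}\},\qquad x\in E.$$

By Steps 1–3, $T$ has Lipschitz constant less than $\theta$ and at most $Q_0h$ values at each point. Each of the $h^k$ points $y^\tau$ is a fixed point with $|T(y^\tau)|\le2$. For $n\ge2Q_0$, take $h=\lfloor n/Q_0\rfloor$. Lemma 3.1 gives

$$\nu_0(n)\ge\Big(\frac n{2Q_0}\Big)^k\nu_0(n-1).$$

For $2\le n<2Q_0$ this inequality holds by monotonicity. Multiplying these inequalities proves (1) with $\Gamma=(2Q_0)^k$.

(2). As $\varepsilon\to0$,

$$(2\theta^p-1)^{-1/p}-1=2\varepsilon+O_p(\varepsilon^2),\qquad\log(1/\theta)=\varepsilon+O(\varepsilon^2).$$

Hence the largest $k$ satisfying (3.3) is $(\log(1/\varepsilon)-\log2+o(1))/\varepsilon$. The smallest $k$ allowed in Theorem 3.2 is $(\log(1/\varepsilon)+\log8+o(1))/\varepsilon$. The assertion follows from $\log n!\sim n\log n$, $\log2<1$ and $\log8<3$. □

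Finally, we return to the parameter. Sufficient conditions for the Lipschitz hypothesis below are given in [7, Theorem 3.3].

**Corollary 3.1.** *Suppose that (2.1) is $\theta$-contractive at every $\lambda\in\Omega$ and that $S$ is Lipschitz for the Hausdorff metric. Then near every point of a dense open subset of $\Omega$, the mapping $S$ is the disjoint union of at most $\nu^*(n,\theta)$ single-valued branches with the same Lipschitz constant. If $E=L_p$ and $\theta<2^{1/p-1}$, the number of branches is at most exponential in $n$.*

*Proof.* By Theorem 3.2, $|S(\lambda)|$ attains its maximum over any nonempty open subset of $\Omega$, say at $\lambda_0$. Choose $\delta>0$ so that the points $x_i$ of $S(\lambda_0)$ are more than $4\delta$ apart. For $\lambda$ near $\lambda_0$, every ball $U(x_i,\delta)$ meets $S(\lambda)$. By maximality, $S(\lambda)$ consists of exactly one point $x_i(\lambda)$ from each ball. For two such parameters $\lambda,\lambda'$, the point of $S(\lambda')$ nearest to $x_i(\lambda)$ is $x_i(\lambda')$. Thus

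$$\|x_i(\lambda)-x_i(\lambda')\|\le H(S(\lambda),S(\lambda')).$$

The last assertion follows from Theorem 3.3. □

**Remark 3.1.** We have not decided the case $\theta K(E)=1$ in a general Banach space. Beyond the interval of Theorem 3.4, we also do not know whether $\log\nu(n,\theta)/(n\log n)$ converges for each fixed $\theta$, even in a Hilbert space.
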